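# A Short Proof of Model Selection Consistency for Nonlocal Priors in Linear Models With $p\le n$

Claude

*Autonomous unpublished manuscript*

Johnson and Rossell (2012) showed that product moment priors of order $r\ge2$ give the true Gaussian linear model a posterior probability tending to 1 when the number of covariates $p$ is at most the sample size $n$. Their theorem assumes a known variance, a true model of fixed size with coefficients bounded away from zero and infinity, well-conditioned design and prior scale matrices, and bounded prior odds against the true model. We give a short, elementary proof under the same assumptions. A single inequality covers every false model, and the binomial theorem sums the resulting bounds. The proof also covers $r=1$ and gives a convergence rate. It extends to product inverse moment priors and, when $p<bn$ for some $b<1$, to an unknown variance with an inverse gamma prior.

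KEY WORDS: Least squares; Marginal likelihood; Nonlocal prior; Posterior consistency; Product moment prior; Variable selection.

## 1. INTRODUCTION

We give a new proof of the main theorem of Johnson and Rossell (2012; JR12). That theorem concerns linear models with a well-conditioned design, $p\le n$ covariates, and a fixed number of nonzero coefficients. It states that certain nonlocal priors (Johnson and Rossell 2010) make the posterior probability of the true model converge to 1, even if all $2^p$ models are equally likely a priori. The difficulty is to control exponentially many Bayes factors at once, including those of models with as many parameters as observations.

Earlier arguments divide the model space into cases. The proof outlined in Section 2 of JR12 starts from a formula for the marginal density that contains a Gaussian moment of degree $2rk$, where $k$ is the model size. It then treats three groups: supersets of the true model, other models of moderate size, and other large models. (Our comparison is with that outline; we have not consulted the online supplement to JR12.) Cao, Khare, and Ghosh (2020) place a hyperprior on the scale of the product moment prior and prove separate lemmas for models that do and do not contain the truth. Rossell (2022) makes the same division and integrates tail bounds for individual Bayes factors; his results include first-order product moment priors with diagonal scale matrices. Shin, Bhattacharya, and Johnson (2018) allow $p\gg n$ for other nonlocal priors whose scale grows with $n$. These three articles restrict the size of the candidate models to $o(n)$, so their results do not contain the theorem of JR12.

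Our proof needs no formula for the marginal densities, no Gaussian product moments, no chi-squared tail bounds, and no division of the models into cases. Its framework is the testing and change-of-measure argument of Schwartz (1965). Armagan et al. (2013) applied that argument to estimation with $p=o(n)$, using a Euclidean ball for the least squares estimator as the acceptance region. Our lower bound on the marginal density of the true model is a symmetry argument of the kind used by Castillo and van der Vaart (2012) and Castillo, Schmidt-Hieber, and van der Vaart (2015). The latter article also integrates exponential $\ell_1$ bounds one coordinate at a time.

The step that makes the present proof short is to take a *box* as the acceptance region. The probability that the least squares estimator falls in the box is bounded by a product over coordinates, however the covariates are correlated within the eigenvalue conditions. The nonlocal prior is also bounded by a product, so the sum over models factors.

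We consider the model

$$\mathbf y\sim N(\mathbf X\boldsymbol\beta,\sigma^2\mathbf I_n),\tag{1}$$

where $\mathbf X$ is a nonrandom $n\times p$ matrix. A candidate model is a set $\mathbf k\subseteq\{1,\dots,p\}$ of size $k$, under which $\beta_i=0$ for $i\notin\mathbf k$. The product moment (pMOM) prior of JR12 on the remaining coefficients is

$$\pi_{\mathbf k}(\boldsymbol\beta_{\mathbf k})\propto\exp\Big(-\frac{\boldsymbol\beta_{\mathbf k}'\mathbf A_{\mathbf k}\boldsymbol\beta_{\mathbf k}}{2\tau\sigma^2}\Big)\prod_{i\in\mathbf k}\beta_i^{2r},\tag{2}$$

with $\mathbf A_{\mathbf k}$ positive definite. Their product inverse moment (piMOM) prior is

$$\pi_{\mathbf k}(\boldsymbol\beta_{\mathbf k})=\prod_{i\in\mathbf k}\frac{(\tau\sigma^2)^{r/2}}{\Gamma(r/2)}\,|\beta_i|^{-(r+1)}\exp\Big(-\frac{\tau\sigma^2}{\beta_i^2}\Big).\tag{3}$$

In both densities, the scale $\tau>0$ and the integer order $r\ge1$ are fixed.

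Section 2 states the results, and Section 3 discusses their sharpness and limits. Complete proofs follow in the Supplementary Material.

## 2. MAIN RESULTS

Write $\boldsymbol\beta^0$ for the true coefficient vector, $\mathbf t$ for its support, and $t=|\mathbf t|$. As in JR12, $t$ is fixed and the values $|\beta_i^0|$, $i\in\mathbf t$, lie between two positive constants. We identify $\boldsymbol\beta_{\mathbf k}$ with its extension by zeros to $\mathbb R^p$. Let $f_{\boldsymbol\beta}$, $\mathbf P_{\boldsymbol\beta}$, and $\mathbf E_{\boldsymbol\beta}$ denote density, probability, and expectation under Equation (1), with subscript 0 at the true parameter. If $p(\mathbf k)$ is the prior probability of model $\mathbf k$, then

$$m_{\mathbf k}(\mathbf y)=\int f_{\boldsymbol\beta}(\mathbf y)\,\pi_{\mathbf k}(\boldsymbol\beta_{\mathbf k})\,d\boldsymbol\beta_{\mathbf k},\qquad p(\mathbf t\mid\mathbf y)=\frac{p(\mathbf t)m_{\mathbf t}(\mathbf y)}{\sum_{\mathbf k}p(\mathbf k)m_{\mathbf k}(\mathbf y)}.$$

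We begin with pMOM priors and a known variance.

**Theorem 1.** Let $\sigma^2$ be known, and let $\boldsymbol\beta^0$ be as above. Assume that there are positive constants $\epsilon,c,M,a_1,a_2$ such that, for all large $n$ and all models $\mathbf k$,

1. $p(\mathbf t)>\epsilon\,p(\mathbf k)$;
2. $p\le n$, and the eigenvalues of $\mathbf X'\mathbf X$ lie between $nc$ and $nM$;
3. the eigenvalues of $\mathbf A_{\mathbf k}$ lie between $a_2$ and $a_1$, where $a_2\le a_1$.

Under the pMOM priors (2) of any order $r\ge1$,

$$\mathbf E_0\{1-p(\mathbf t\mid\mathbf y)\}=O\Big(\frac{p\,(\log n)^{t+2r+1}}{n^{r+1/2}}\Big).\tag{4}$$

In particular, $p(\mathbf t\mid\mathbf y)\xrightarrow{p}1$.

For $r\ge2$, the last assertion is Theorem 1 of JR12.

The idea of the proof is as follows. With high probability, the least squares estimator lies in a box of half-width $w=(\log n)/\sqrt n$ around $\boldsymbol\beta^0$. We ask what probability each model assigns to this event a priori. Each true covariate contributes a factor of order $w$, which is matched, up to a logarithm, by the marginal density of the true model. Each covariate that is wrongly included or wrongly omitted contributes a further factor $O(w^{2r+1})$. There are $p$ places to make a mistake, and $pw^{2r+1}\to0$.

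The same estimates give the two corollaries of JR12, again for every $r\ge1$.

**Corollary 1.** Assume the conditions of Theorem 1, except that the variance is unknown and has the same fixed, proper inverse gamma prior under every model. If $p<bn$ for some $b<1$ and all large $n$, then $p(\mathbf t\mid\mathbf y)\xrightarrow{p}1$.

**Corollary 2.** Under the conditions of either Theorem 1 or Corollary 1, with the piMOM priors (3) in place of the pMOM priors, $p(\mathbf t\mid\mathbf y)\xrightarrow{p}1$.

## 3. DISCUSSION

The rate in Equation (4) cannot be improved in general, apart from the logarithmic factor. Take $\mathbf X'\mathbf X=n\mathbf I_p$, $\mathbf A_{\mathbf k}=\mathbf I_k$, $p>t$, and equal model probabilities. The inclusion indicators are then independent a posteriori. With $\mathbf z=\mathbf X'\mathbf y$ and $\pi$ the univariate pMOM density, which is even, the odds of including covariate $i$ are

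$$\int e^{(xz_i-nx^2/2)/\sigma^2}\pi(x)\,dx\ \ge\ \int e^{-nx^2/(2\sigma^2)}\pi(x)\,dx=(1+n\tau)^{-r-1/2}.$$

Hence $p(\mathbf t\mid\mathbf y)\le\{1+(1+n\tau)^{-r-1/2}\}^{-(p-t)}$ for every $\mathbf y$, and $1-p(\mathbf t\mid\mathbf y)$ is at least a constant multiple of $pn^{-r-1/2}$.

JR12 recommended pairing first-order pMOM priors with a beta-binomial prior on the model space. Theorem 1 shows that, under its conditions, consistency does not require this extra penalty. Our argument relies on the least squares estimator for the full model, and we make no claim for $p>n$.

## SUPPLEMENTARY MATERIAL

Throughout, $n$ exceeds a threshold that does not depend on $\mathbf k$. The constants $K_j\ge1$ do not depend on $n$, $\mathbf k$, $\boldsymbol\beta$, or $\mathbf y$. Empty products equal 1. Define

$$w=\frac{\log n}{\sqrt n}\le1,\qquad\hat{\boldsymbol\beta}=(\mathbf X'\mathbf X)^{-1}\mathbf X'\mathbf y,\qquad\mathcal E=\Big\{\mathbf y:\max_{i\le p}|\hat\beta_i-\beta_i^0|\le w\Big\}.$$

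Under $\mathbf P_{\boldsymbol\beta}$, the vector $\hat{\boldsymbol\beta}-\boldsymbol\beta$ is centered normal with covariance $\sigma^2(\mathbf X'\mathbf X)^{-1}$, whose eigenvalues are at most $\sigma^2/(cn)$.

### S.1 Proof of Theorem 1

*The priors.* Let $J(a)=\int x^{2r}e^{-ax^2/(2\tau\sigma^2)}dx$. By Condition 3, the right side of Equation (2) lies between $\prod_{i\in\mathbf k}\beta_i^{2r}e^{-a_1\beta_i^2/(2\tau\sigma^2)}$ and $\prod_{i\in\mathbf k}\beta_i^{2r}$, and its integral lies between $J(a_1)^k$ and $J(a_2)^k$. Since the true coefficients are bounded away from zero and infinity, it follows that

$$\pi_{\mathbf k}(\boldsymbol\beta_{\mathbf k})\le\prod_{i\in\mathbf k}K_1\beta_i^{2r},\qquad\pi_{\mathbf t}(\boldsymbol\beta^0_{\mathbf t}+\mathbf h)\ge\frac1{K_1}\quad\text{for }\mathbf h\in H=[-n^{-1/2},n^{-1/2}]^t.\tag{5}$$

*The true model.* Let $\mathbf X_{\mathbf t}$ consist of the columns of $\mathbf X$ in $\mathbf t$. On $H$ we have $\|\mathbf X_{\mathbf t}\mathbf h\|^2\le Mt$. Restricting the integral that defines $m_{\mathbf t}$ to $\boldsymbol\beta^0_{\mathbf t}+H$ gives, for every $\mathbf y$,

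$$\frac{m_{\mathbf t}(\mathbf y)}{f_0(\mathbf y)}\ge\frac{e^{-Mt/(2\sigma^2)}}{K_1}\int_H e^{(\mathbf y-\mathbf X\boldsymbol\beta^0)'\mathbf X_{\mathbf t}\mathbf h/\sigma^2}\,d\mathbf h\ge\frac{n^{-t/2}}{K_2}.\tag{6}$$

The last step holds because $e^x\ge1+x$ and a linear function of $\mathbf h$ integrates to zero over $H$.

*An arbitrary model.* Let $\boldsymbol\beta$ vanish outside $\mathbf k$, and put $\mathbf u=\mathbf k\cup\mathbf t$. Let $\mathbf s$ be the vector of signs of $\boldsymbol\beta-\boldsymbol\beta^0$, which is zero outside $\mathbf u$, and set $Z=\mathbf s'(\boldsymbol\beta-\hat{\boldsymbol\beta})$. On $\mathcal E$,

$$Z=\mathbf s'(\boldsymbol\beta-\boldsymbol\beta^0)-\mathbf s'(\hat{\boldsymbol\beta}-\boldsymbol\beta^0)\ge\sum_{i\in\mathbf u}\big(|\beta_i-\beta_i^0|-w\big).$$

Under $\mathbf P_{\boldsymbol\beta}$, $Z$ is centered normal with variance at most $|\mathbf u|\sigma^2/(cn)\le2|\mathbf u|w^2$, so $\mathbf E_{\boldsymbol\beta}e^{Z/w}\le e^{|\mathbf u|}$. Markov's inequality yields

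$$\mathbf P_{\boldsymbol\beta}(\mathcal E)\le\prod_{i\in\mathbf u}e^{2-|\beta_i-\beta_i^0|/w}.$$

We integrate this bound against the prior, using Equation (5) and the substitution $\beta_i=\beta_i^0+wz$:

$$\int_{\mathcal E}m_{\mathbf k}(\mathbf y)\,d\mathbf y=\int\mathbf P_{\boldsymbol\beta}(\mathcal E)\,\pi_{\mathbf k}(\boldsymbol\beta_{\mathbf k})\,d\boldsymbol\beta_{\mathbf k}\le\prod_{i\in\mathbf k}\Big\{K_1w\int(\beta_i^0+wz)^{2r}e^{2-|z|}dz\Big\}\prod_{i\in\mathbf t\setminus\mathbf k}e^{2-|\beta_i^0|/w}.$$

The $i$th factor is at most $K_3w$ for $i\in\mathbf k\cap\mathbf t$. It is at most $K_3w^{2r+1}$ for $i\in\mathbf k\setminus\mathbf t$, where $\beta_i^0=0$. It is at most $K_3w^{2r+2}$ for $i\in\mathbf t\setminus\mathbf k$, where it is exponentially small in $1/w$. With $\triangle$ denoting symmetric difference, we obtain

$$\int_{\mathcal E}m_{\mathbf k}(\mathbf y)\,d\mathbf y\le(K_3w)^t\,(K_3w^{2r+1})^{|\mathbf k\triangle\mathbf t|}.\tag{7}$$

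*The sum.* As $\mathbf k$ ranges over the false models, $\mathbf k\triangle\mathbf t$ ranges over the nonempty subsets of $\{1,\dots,p\}$. Since $pw^{2r+1}\le nw^3\to0$, the binomial theorem gives

$$\sum_{\mathbf k\ne\mathbf t}\int_{\mathcal E}m_{\mathbf k}(\mathbf y)\,d\mathbf y\le(K_3w)^t\big\{(1+K_3w^{2r+1})^p-1\big\}=O(pw^{t+2r+1}).$$

By Condition 1 and Equation (6),

$$1-p(\mathbf t\mid\mathbf y)\le\frac{K_2n^{t/2}}{\epsilon}\sum_{\mathbf k\ne\mathbf t}\frac{m_{\mathbf k}(\mathbf y)}{f_0(\mathbf y)}.$$

Use this bound on $\mathcal E$ and the bound 1 on its complement. Integration against $f_0$ gives

$$\mathbf E_0\{1-p(\mathbf t\mid\mathbf y)\}\le\mathbf P_0(\mathcal E^c)+O(n^{t/2}pw^{t+2r+1}).\tag{8}$$

The second term is the rate in Equation (4). By the normal tail bound, the first is at most $2p\exp\{-c(\log n)^2/(2\sigma^2)\}$, which is of smaller order. ∎

### S.2 Proof of Corollary 1

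Let $\sigma_0^2$ be the true variance and $G$ the prior distribution of $\sigma$, so that $m_{\mathbf k}(\mathbf y)=\int m_{\mathbf k}(\mathbf y\mid\sigma)\,dG(\sigma)$. Equations (5)–(7) apply for each $\sigma$, with $f_0$ in Equation (6) replaced by the density $f_{\boldsymbol\beta^0,\sigma}$. Their constants, and the threshold for $n$, can be chosen uniformly for $\sigma$ in any compact subset of $(0,\infty)$. From now on, $f_0=f_{\boldsymbol\beta^0,\sigma_0}$.

*The true model.* Write $\sigma^{-2}=(1+v)\sigma_0^{-2}$. For $|v|\le n^{-1/2}$, the prior density of $v$ is bounded below by a positive constant, and

$$f_{\boldsymbol\beta^0,\sigma}(\mathbf y)/f_0(\mathbf y)=(1+v)^{n/2}\exp\{-v\|\mathbf y-\mathbf X\boldsymbol\beta^0\|^2/(2\sigma_0^2)\}.$$

The values of this ratio at $v$ and $-v$ have product $(1-v^2)^{n/2}\ge1/2$, so their sum is at least 1. Integrating Equation (6) over $|v|\le n^{-1/2}$ gives

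$$m_{\mathbf t}(\mathbf y)/f_0(\mathbf y)\ge n^{-(t+1)/2}/K_4.\tag{9}$$

*An arbitrary model.* Put $\nu=n-p>(1-b)n$ and $\hat\sigma^2=\|\mathbf y-\mathbf X\hat{\boldsymbol\beta}\|^2/\nu$. Under every $(\boldsymbol\beta,\sigma)$, the variable $V=\hat\sigma^2/\sigma^2$ is distributed as $\chi^2_\nu/\nu$ and is independent of $\hat{\boldsymbol\beta}$. Define

$$\mathcal F=\{|\log\hat\sigma^2-\log\sigma_0^2|\le w\},\qquad\phi(\sigma)=\mathbf P_{\boldsymbol\beta,\sigma}(\mathcal F).$$

The function $\phi$ does not depend on $\boldsymbol\beta$, and it has three properties.

- $\phi(\sigma_0)\to1$, because $V$ has mean 1 and variance $2/\nu=o(w^2)$.
- $\int\phi\,dG=O(w)$. Given $V$, the event $\mathcal F$ confines $\log\sigma^2$ to an interval of length $2w$, and $\log\sigma^2$ has a bounded prior density.
- $\phi(\sigma)\le4^{-n}$ outside a fixed compact interval $I\subset(0,\infty)$. Indeed, $\mathcal F$ forces $\sigma_0^2/(e\sigma^2)\le V\le e\sigma_0^2/\sigma^2$. Chernoff's inequality bounds $\mathbf P(V\ge x)$ for $x\ge1$, and $\mathbf P(V\le x)$ for $x\le1$, by $(xe^{1-x})^{\nu/2}$. This is at most $4^{-n}$ once $x$ is outside a fixed compact subset of $(0,\infty)$.

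By independence, and by Equation (7) for $\sigma\in I$,

$$\int_{\mathcal E\cap\mathcal F}m_{\mathbf k}(\mathbf y)\,d\mathbf y=\int\phi(\sigma)\int_{\mathcal E}m_{\mathbf k}(\mathbf y\mid\sigma)\,d\mathbf y\,dG(\sigma)\le K_5w\,(K_3w)^t(K_3w^{2r+1})^{|\mathbf k\triangle\mathbf t|}+4^{-n}.$$

*The sum.* There are at most $2^n$ models. We repeat the derivation of Equation (8), with $\mathcal E\cap\mathcal F$ in place of $\mathcal E$ and Equation (9) in place of Equation (6):

$$\mathbf E_0\{1-p(\mathbf t\mid\mathbf y)\}\le\mathbf P_0(\mathcal E^c)+\mathbf P_0(\mathcal F^c)+O\big\{n^{(t+1)/2}(pw^{t+2r+2}+2^{-n})\big\}\to0.\qquad∎$$

### S.3 Proof of Corollary 2

The preceding proofs use the coefficient priors only through Equation (5). Each factor in Equation (3) is continuous and positive for $\beta_i\ne0$. It is also at most a constant multiple of $\beta_i^2$, because $|x|^{-(r+3)}e^{-\tau\sigma^2/x^2}$ is bounded. Thus Equation (5) holds with exponent 2 in place of $2r$, uniformly for $\sigma$ in compact subsets of $(0,\infty)$. The proofs for first-order pMOM priors therefore apply unchanged. ∎

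## REFERENCES

Armagan, A., Dunson, D. B., Lee, J., Bajwa, W. U., and Strawn, N. (2013), "Posterior Consistency in Linear Models Under Shrinkage Priors," *Biometrika*, 100, 1011–1018.

Cao, X., Khare, K., and Ghosh, M. (2020), "High-Dimensional Posterior Consistency for Hierarchical Non-Local Priors in Regression," *Bayesian Analysis*, 15, 241–262. Our description follows arXiv:1709.06607.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015), "Bayesian Linear Regression With Sparse Priors," *The Annals of Statistics*, 43, 1986–2018.

Castillo, I., and van der Vaart, A. (2012), "Needles and Straw in a Haystack: Posterior Concentration for Possibly Sparse Sequences," *The Annals of Statistics*, 40, 2069–2101.

Johnson, V. E., and Rossell, D. (2010), "On the Use of Non-Local Prior Densities in Bayesian Hypothesis Tests," *Journal of the Royal Statistical Society*, Series B, 72, 143–170.

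——— (2012), "Bayesian Model Selection in High-Dimensional Settings," *Journal of the American Statistical Association*, 107, 649–660.

Rossell, D. (2022), "Concentration of Posterior Model Probabilities and Normalized $L_0$ Criteria," *Bayesian Analysis*, 17, 565–591. Our description follows a preprint version, arXiv:1806.04071.

Schwartz, L. (1965), "On Bayes Procedures," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 4, 10–26.

Shin, M., Bhattacharya, A., and Johnson, V. E. (2018), "Scalable Bayesian Variable Selection Using Nonlocal Prior Densities in Ultrahigh-Dimensional Settings," *Statistica Sinica*, 28, 1053–1078.
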